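# SOLVING MONOTONE VARIATIONAL INEQUALITIES FROM SIGNS AND RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender's projection algorithm uses the mapping $f$ of a variational inequality only through its direction. This paper asks whether less information is enough: the direction of each block of $f$ on a product set, the signs of its coordinates on a box, or, in general, an approximate minimizer of $\langle f(x),\cdot\rangle$ over the feasible set, called a response. For a monotone mapping with a Lipschitz Jacobian on a compact convex subset of $\mathbb R^n$, we show that $O(n^2\varepsilon^{-1}\log\varepsilon^{-1})$ responses of accuracy of order $\varepsilon^2$ yield a point with gap at most $\varepsilon$. The constants depend on the diameter and on bounds for $f$ and its derivatives. If the Jacobian is merely bounded, then on suitable polytopes exponentially many inexact responses are needed, even for co-coercive mappings. Only queries are counted.

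*Mathematics Subject Classification.* 90C33, 65K15, 90C60.

*Key words and phrases.* Variational inequality, normalized projection algorithm, sign information, comparison oracle, query complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex and let $f:C\to\mathbb R^n$. The variational inequality (VI) asks for $x\in C$ with

$$\langle f(x),z-x\rangle\ge0,\qquad\forall z\in C.\tag{1.1}$$

For compact $C$ we measure the error by the gap $V(x)=\max_{z\in C}\langle f(x),x-z\rangle$. It is nonnegative and vanishes exactly at the solutions.

In the Euclidean norm, Auslender's algorithm [1] is

$$x^{k+1}=P_C\Big[x^k-\rho_k\frac{f(x^k)}{\|f(x^k)\|}\Big].\tag{1.2}$$

Yang [2] proved that it converges with small steps $\rho_k$ bounded away from zero when $f$ is weakly co-coercive, has no zero on $C$ and satisfies a coercivity condition.

Iteration (1.2) never uses the length of $f(x)$, and problem (1.1) allows one to discard more. If $C=C_1\times\dots\times C_q$, as in a game with $q$ players, the solutions depend only on the separate directions $f_i/\|f_i\|$. On a box they depend only on the signs of the coordinates of $f$. It is natural to ask whether a monotone VI can still be solved efficiently when each block is normalized separately.

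The usual arguments do not apply. They rest on the inequality $\langle f(x),x-x^*\rangle\ge0$ for a solution $x^*$. When the direction of $f(x)$ is known, this excludes a half-space. When only the signs are known, it excludes one of $2^n$ orthants.

We treat all these cases through one notion. A **$\xi$-response** at $x\in C$ is a point $y\in C$ with

$$\langle f(x),y-z\rangle\le\xi,\qquad\forall z\in C.\tag{1.3}$$

Block directions determine an exact response ($\xi=0$), and a long step of (1.2) gives an inexact one.

The classical method that uses only responses is fictitious play, or the Frank–Wolfe iteration for VIs [4]. Hough [5] proved that its gap tends to zero for monotone $C^1$ mappings, and obtained rates on strongly convex sets. Harks [6] obtained an $O(1/k)$ rate on polytopes under a coercivity condition on the Jacobian at a solution. With unfavourable tie-breaking, its gap can decay as slowly as $k^{-1/n}$ on an $n\times n$ matrix game [7].

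Polynomial bounds from directions or comparisons are known for convex minimization [8, 9], where an objective function measures progress. Bei, Chen and Zhang [10] find equilibria of matrix games from polynomially many better responses. We know of no bound polynomial in $n$ and $1/\varepsilon$ for nonlinear monotone mappings with this information, even on a box.

We prove such a bound for compact $C$ and monotone $f$ with a Hölder continuous Jacobian (Theorem 3.3). For a strongly monotone $f$ with a Lipschitz Jacobian, the dependence on $1/\varepsilon$ is polylogarithmic (Theorem 3.4). We also show that, for inexact responses on general polytopes, co-coercivity cannot replace the smoothness assumption. For every integer $h\ge2$ there are co-coercive problems, of size polynomial in $h$ and $1/\xi$, on which $2^h-2$ $\xi$-responses do not suffice (Theorem 4.4).

Several ideas are borrowed. Cutting planes in the space of unknown data come from [10], and the extraction of weights from the cuts follows [11, 12, 13]. Our outer iteration is a contracting-point scheme [15], analysed by a discrete form of the gap estimate for best-response dynamics [14]. The lower bound uses a game with a hidden ordering, as in [16], and the standard binary-tree representation of an order.

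Section 2 gives the assumptions and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Assumptions and Algorithm

Sections 2 and 3 use the following assumptions.

**(A)** $C$ is compact and convex, with diameter $D>0$.

**(B)** $f$ is continuously differentiable near $C$, and for some $\mu\ge0$,
$$\langle f(x)-f(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad\forall x,z\in C.$$

**(C)** For some $H\ge0$ and $\alpha\in(0,1]$,
$$\|f'(x)-f'(z)\|\le H\|x-z\|^\alpha,\qquad\forall x,z\in C.$$

Vector norms are Euclidean and matrix norms are spectral. Fix $M>0$ such that $\|f(x)\|\le M$ and $D\|f'(x)\|\le M$ on $C$.

We may assume that $C$ has interior points. Otherwise we work in its affine hull and project $f$ onto the parallel subspace, which changes neither $V$ nor the responses. Then (B) gives $f'(x)+f'(x)^T\succeq0$ on $C$.

An algorithm knows $C$. Its only access to $f$ is to query a point of $C$ and receive a response. The choice among admissible responses is arbitrary and may depend on earlier queries.

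**Remark.** Let $C=C_1\times\dots\times C_q$, and put $u_i=f_i(x)/\|f_i(x)\|$, with $u_i=0$ if $f_i(x)=0$. Minimizing $\langle u_i,\cdot\rangle$ over each $C_i$ gives an exact response. On a box this requires only signs.

One can also take the blockwise Auslender step $y_i=P_{C_i}[x_i-\rho u_i]$. For $z\in C$, the projection inequality gives
$$\rho\langle u_i,y_i-z_i\rangle\le\langle x_i-y_i,y_i-z_i\rangle\le\tfrac14\|x_i-z_i\|^2.$$
Hence $y$ is an $MD^2/(4\rho)$-response. The case $q=1$ is (1.2).

The algorithm works with affine models of $f$. Put $d=n(n+1)$ and
$$\mathcal P=\{(A,b)\in\mathbb R^{n\times n}\times\mathbb R^n:\ A+A^T\succeq0,\ \|A\|\le1,\ \|b\|\le1\}.$$
This is a compact convex subset of $\mathbb R^d$ with nonempty interior. Given the current point $x$, we identify $F=(A,b)$ with the mapping $F(s)=b+A(s-x)/D$.

**Algorithm 1.** Choose $x^0\in C$ and sequences $\gamma_k\in(0,1]$ and $\eta_k\in(0,1)$. At stage $k$, write $x=x^k$, $\gamma=\gamma_k$, $\eta=\eta_k$, and set $T=\lceil3d\ln(1/\eta)\rceil$ and $\mathcal P_1=\mathcal P$.

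*Step 1.* For $j=1,\dots,T$, do the following.

- Let $F_j$ be the centroid of $\mathcal P_j$, and let $s_j$ solve the VI on $C$ with mapping $F_j$.
- Query $p_j=x+\gamma(s_j-x)$ and receive an $MD\eta$-response $y_j$.
- Define the linear functional $\ell_j(F)=\langle F(s_j),s_j-y_j\rangle$.
- If $y_j=s_j$, put all the weight $\lambda$ on this index and go to Step 3.
- Otherwise set $\mathcal P_{j+1}=\{F\in\mathcal P_j:\ell_j(F)\ge\ell_j(F_j)\}$.

*Step 2.* Choose a probability vector $\lambda$ minimizing $\max_{F\in\mathcal P}\sum_j\lambda_j\ell_j(F)$.

*Step 3.* Set $x^{k+1}=\sum_j\lambda_jp_j$.

**Remark.** The point $s_j$ exists because a continuous VI on a compact convex set is solvable [3]. The required accuracy can be obtained without knowing $M$: use exact responses, or Auslender steps with $\rho=D/(4\eta)$. Apart from the queries, no operation involves $f$. We do not estimate the arithmetic cost of these operations.

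## 3. Convergence

We need two lemmas. The first holds whatever points $y_j\in C$ are returned. It uses Grünbaum's theorem [17]: each side of a hyperplane through the centroid of a convex body contains at least $1/e$ of its volume.

**Lemma 3.1.** *The weights in Algorithm 1 satisfy $\sum_j\lambda_j\ell_j(F)\le4D\eta$ for every $F\in\mathcal P$.*

**Proof:** If $y_j=s_j$ for some $j$, then $\ell_j=0$ and there is nothing to prove. Otherwise every $\ell_j$ is nonzero, every $\mathcal P_j$ has positive volume, and
$$\operatorname{vol}\mathcal P_{T+1}\le(1-1/e)^T\operatorname{vol}\mathcal P<\eta^d\operatorname{vol}\mathcal P.$$

Fix $F\in\mathcal P$. The set $(1-\eta)F+\eta\mathcal P$ lies in $\mathcal P$ and has volume $\eta^d\operatorname{vol}\mathcal P$. It therefore contains a point $F'=(1-\eta)F+\eta F''$ outside $\mathcal P_{T+1}$, where $F''\in\mathcal P$. For some $j$,
$$\ell_j(F')<\ell_j(F_j)\le0.$$
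The last inequality holds because $s_j$ solves the VI for $F_j$ and $y_j\in C$. Since $|\ell_j|\le2D$ on $\mathcal P$,
$$\ell_j(F)=\ell_j(F')+\eta\big(\ell_j(F)-\ell_j(F'')\big)\le4D\eta.$$

Thus $\max_{F\in\mathcal P}\min_j\ell_j(F)\le4D\eta$. By the minimax theorem, this number is the optimal value in Step 2. ∎

**Lemma 3.2.** *Assume (A), (B), (C), and put $\Delta_j=\|p_j-x\|$. Then $\Delta_j\le\gamma D$ and*

$$V(x^{k+1})\le(1-\gamma)V(x)+5MD\eta+\sum_j\lambda_j\Big(\frac{3HD}{1+\alpha}\Delta_j^{1+\alpha}-\frac{(1-\gamma)\mu}{\gamma}\Delta_j^2\Big).\tag{3.1}$$

**Proof:** The bound on $\Delta_j$ is immediate. Let
$$\tilde f(z)=f(x)+f'(x)(z-x),\qquad R(z)=\frac{HD}{1+\alpha}\|z-x\|^{1+\alpha}.$$
By (C),

$$D\|f(z)-\tilde f(z)\|\le R(z),\qquad\forall z\in C.\tag{3.2}$$

We first estimate the gap at the query points. By (1.3) and the identity $p_j-s_j=(1-\gamma)(x-s_j)$,
$$V(p_j)\le(1-\gamma)\langle f(p_j),x-s_j\rangle+\langle f(p_j),s_j-y_j\rangle+MD\eta.$$
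Since $x-s_j=(x-p_j)/\gamma$, assumption (B) gives
$$\langle f(p_j),x-s_j\rangle\le\langle f(x),x-s_j\rangle-\frac\mu\gamma\Delta_j^2\le V(x)-\frac\mu\gamma\Delta_j^2.$$
The model $F^*=(\gamma Df'(x)/M,\ f(x)/M)$ belongs to $\mathcal P$ and satisfies $MF^*(s_j)=\tilde f(p_j)$. Hence (3.2) gives
$$\langle f(p_j),s_j-y_j\rangle\le M\ell_j(F^*)+R(p_j).$$
Averaging these estimates and applying Lemma 3.1, we obtain

$$\sum_j\lambda_jV(p_j)\le(1-\gamma)V(x)+5MD\eta+\sum_j\lambda_j\Big(R(p_j)-\frac{(1-\gamma)\mu}\gamma\Delta_j^2\Big).\tag{3.3}$$

We now pass to the averaged point. The function $\tilde V(z)=\max_{y\in C}\langle\tilde f(z),z-y\rangle$ is convex, because each function under the maximum has Hessian $f'(x)+f'(x)^T\succeq0$. By (3.2), $|V-\tilde V|\le R$ on $C$. As $R$ is also convex,
$$V(x^{k+1})\le(\tilde V+R)(x^{k+1})\le\sum_j\lambda_j(\tilde V+R)(p_j)\le\sum_j\lambda_j\big(V(p_j)+2R(p_j)\big).$$
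Together with (3.3), this is (3.1). ∎

We can now prove the main result.

**Theorem 3.3.** *Assume (A), (B), (C), and run Algorithm 1 with $\gamma_k=2/(k+2)$.*

*(i) If $\eta_k=(k+2)^{-4}$, then for every $K\ge1$,*
$$V(x^K)\le\frac{6HD^{2+\alpha}}{K^\alpha}+\frac{4MD}{K^2},$$
*and $x^K$ is computed with at most $K\lceil12n(n+1)\ln(K+1)\rceil$ queries. Every cluster point of $\{x^k\}$ solves (1.1).*

*(ii) Let $0<\varepsilon\le MD$, and put*
$$K=\max\Big\{1,\Big\lceil(12HD^{2+\alpha}/\varepsilon)^{1/\alpha}\Big\rceil\Big\},\qquad\eta_k=\frac{\varepsilon}{10MDK}.$$
*Then $V(x^K)\le\varepsilon$. The algorithm uses at most*
$$K\big\lceil3n(n+1)\ln(10MDK/\varepsilon)\big\rceil$$
*responses, each of accuracy $\varepsilon/(10K)$.*

**Proof:** Drop the term containing $\mu$ from (3.1), use $\Delta_j\le\gamma_kD$, and multiply by $(k+1)(k+2)$. Since $2^\alpha\le1+\alpha$, for $0\le k<K$ we have
$$\frac3{1+\alpha}(k+1)(k+2)\gamma_k^{1+\alpha}\le6(k+1)^{1-\alpha}\le6K^{1-\alpha}.$$
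Consequently
$$(k+1)(k+2)V(x^{k+1})\le k(k+1)V(x^k)+6HD^{2+\alpha}K^{1-\alpha}+5MD(k+1)(k+2)\eta_k.$$
Summing over $k=0,\dots,K-1$ gives

$$V(x^K)\le\frac{6HD^{2+\alpha}}{K^\alpha}+\frac{5MD}{K(K+1)}\sum_{k<K}(k+1)(k+2)\eta_k.\tag{3.4}$$

In case (i), the sum is less than $\sum_{j\ge2}j^{-2}<4/5$. This proves the estimate, and the assertion on cluster points follows from the continuity of $V$.

In case (ii), we have $\sum_{k<K}(k+1)(k+2)=K(K+1)(K+2)/3\le K^2(K+1)$. Each term on the right of (3.4) is therefore at most $\varepsilon/2$.

Both query counts follow from the definition of $T$. ∎

The parameters in (i) use no constant of $f$. Under strong monotonicity, the last term of (3.1) absorbs the whole linearization error.

**Theorem 3.4.** *Assume (A), (B), (C) with $\mu>0$ and $\alpha=1$, and let $x^*$ be the solution of (1.1). Run Algorithm 1 with*
$$\gamma_k=\gamma\in\Big(0,\frac{2\mu}{2\mu+3HD}\Big],\qquad\eta_k=\frac\gamma{10}\Big(1-\frac\gamma2\Big)^k.$$
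*Then*
$$\mu\|x^k-x^*\|^2\le V(x^k)\le MD(1-\gamma/2)^k.$$
*For $0<\varepsilon\le MD/2$, a gap at most $\varepsilon$ is reached within*
$$O\Big(\frac{n^2}\gamma\,\ln\frac{MD}\varepsilon\,\ln\frac{MD}{\gamma\varepsilon}\Big)$$
*queries.*

**Proof:** The choice of $\gamma$ gives $\frac32HD\le(1-\gamma)\mu/\gamma$, so the sum in (3.1) is nonpositive. Thus
$$V(x^{k+1})\le(1-\gamma)V(x^k)+\tfrac\gamma2MD(1-\gamma/2)^k.$$
Since $V(x^0)\le MD$, the upper bound follows by induction. By (B) and (1.1),
$$\mu\|x^k-x^*\|^2\le\langle f(x^k),x^k-x^*\rangle\le V(x^k).$$

It suffices to run $K=\lceil(2/\gamma)\ln(MD/\varepsilon)\rceil$ stages. For $k<K$,
$$\ln(1/\eta_k)\le\ln(10/\gamma)+k\gamma\le\ln(10/\gamma)+2\ln(MD/\varepsilon),$$
which gives the query count. ∎

Two examples illustrate the results.

**Example 1 (equations from signs).** Let $f$ be monotone on $\mathbb R^n$, with an $H$-Lipschitz Jacobian and a zero $x^*\in[-r,r]^n$. Take $C=[-2r,2r]^n$, so that $D=4r\sqrt n$. The point $-2r\operatorname{sign}f(x)$ is an exact response. By monotonicity,
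$$V(x)=\langle f(x),x\rangle+2r\|f(x)\|_1\ge\langle f(x),x^*\rangle+2r\|f(x)\|_1\ge r\|f(x)\|_1.$$
By Theorem 3.3(ii), a point with $\|f(x)\|_1\le\varepsilon$ is found from $O\big(n^2(1+n^{3/2}Hr^2/\varepsilon)\big)$ sign vectors, up to a logarithmic factor.

**Example 2 (equilibria from comparisons).** Each of $n$ players chooses $x_i\in[a_i,b_i]$ and has cost $J_i(x)$. Suppose that $f=(\partial_1J_1,\dots,\partial_nJ_n)$ satisfies (B) and (C).

At a query $x$, choose a subinterval of $[a_i,b_i]$ that contains $x_i$ and has length $\eta(b_i-a_i)$. Ask player $i$ which of its two endpoints is cheaper, with the other actions fixed. Set $y_i=a_i$ if the left endpoint is at least as cheap, and $y_i=b_i$ otherwise.

In the first case the mean value theorem gives $f_i(x)\ge-(M/D)\eta(b_i-a_i)$, and the second case is symmetric. Since $\sum_i(b_i-a_i)^2=D^2$, the point $y$ is an $MD\eta$-response.

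By (B), each $J_i$ is convex in $x_i$. Hence $V(x)$ bounds the sum of the players' gains from unilateral deviations. Theorem 3.3 therefore finds an $\varepsilon$-Nash equilibrium with $n$ comparisons per query and no cost values.

## 4. A Lower Bound

In Theorem 3.3(ii), the number of queries is polynomial and the required accuracy does not depend on $n$. We show that no such result holds when (C) is weakened to a bound on $\|f'\|$.

The construction embeds a game with $2^h$ ordered strategies, in which later strategies beat earlier ones. The responses reveal these strategies one at a time.

Put $q_0=(1,0,0)$, $q_1=(1,1,0)$ and $q_2=(1,0,1)$. These vectors form a basis of $\mathbb R^3$. Define a skew-symmetric matrix $S$ by
$$\langle Sq_i,q_j\rangle=\operatorname{sign}(i-j).$$

**Lemma 4.1.** *There is an absolute constant $c\ge1$ with the following property. For each $\theta>0$ there is a monotone $C^\infty$ mapping $g:\mathbb R^3\to\mathbb R^3$ such that*
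$$g(u)=0\ \text{ if }\|u\|\le\theta,\qquad\|g'(u)\|\le c,\qquad\|g(u)-Su\|\le c\theta.$$

**Proof:** Let $\chi$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Let $\phi$ be smooth and nondecreasing, zero on $[0,1]$, constant on $[4,\infty)$, with $\phi'>0$ on $[2,3]$. Set
$$g_1(u)=\chi(\|u\|)Su+\Lambda\,\phi(\|u\|)\frac u{\|u\|}.$$

The Jacobian of $\phi(\|u\|)u/\|u\|$ is symmetric, with eigenvalues $\phi'(\|u\|)$ and $\phi(\|u\|)/\|u\|$. It is positive semidefinite everywhere and uniformly positive definite on the shell $2\le\|u\|\le3$. The Jacobian of the first term of $g_1$ is bounded on this shell and skew-symmetric outside it.

Thus $g_1$ is monotone for a large absolute constant $\Lambda$. It vanishes on the unit ball, and both $g_1'$ and $g_1(u)-Su$ are bounded. Take $g(u)=\theta g_1(u/\theta)$. ∎

**The set.** Fix an integer $h\ge2$ and $0<\xi\le1/2$. Put
$$N=2^h,\qquad\theta=\frac\xi{18ch},\qquad\kappa=\frac\theta{8h},\qquad Q=\lceil2Nh/\theta\rceil+1.$$
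Let $\mathcal T$ be the rooted tree of depth $h$ in which each internal node has $Q$ children. Write $w\preceq a$ if $w$ lies on the path from the root to $a$.

In dimension $n=\lceil4\kappa^{-2}\ln|\mathcal T|\rceil$ there are unit vectors $e_w$, $w\in\mathcal T$, with $|\langle e_w,e_{w'}\rangle|\le\kappa$ for $w\ne w'$. Indeed, for independent random sign vectors divided by $\sqrt n$, Hoeffding's inequality bounds the failure probability for one pair by $2e^{-n\kappa^2/2}$. There are fewer than $|\mathcal T|^2/2$ pairs.

For each leaf $a$ put $v_a=\sum_{w\preceq a}e_w$, and let $C$ be the convex hull of these vectors. Since $\|v_a\|^2\le(h+1)(1+h\kappa)\le4h$, we have $D\le4\sqrt h$.

Given a convex combination $x=\sum_a\omega_av_a$, define the mass of a node by $m_w=\sum_{a:\,w\preceq a}\omega_a$. The masses on each level sum to one, and $x=\sum_wm_we_w$. Therefore

$$|\langle x,e_w\rangle-m_w|\le(h+1)\kappa\le\theta/4.\tag{4.1}$$

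**The mapping.** Mark the root. At every marked internal node $w$, choose an ordered pair $(w^-,w^+)$ of distinct children, uniformly and independently, and mark both. Let $W$ be the set of marked internal nodes. List the marked leaves as $a_1,\dots,a_N$, with descendants of $w^-$ before descendants of $w^+$.

For $w\in W$, let $E_w$ be the matrix with columns $e_w,e_{w^-},e_{w^+}$. With $g$ from Lemma 4.1, define

$$f(x)=\theta x+\sum_{w\in W}E_w\,g(E_w^Tx).\tag{4.2}$$

This mapping is $C^\infty$ and strongly monotone with modulus $\theta$.

Let $\iota_w(a)\in\{0,q_0,q_1,q_2\}$ record which of $w,w^-,w^+$ lie on the path to the leaf $a$. For leaves $a,b$, put
$$\sigma(a,b)=\sum_{w\in W}\langle S\iota_w(a),\iota_w(b)\rangle.$$
Only the node at which the two paths separate can contribute. Hence $|\sigma(a,b)|\le1$. Also $\sigma(a,b)=-\sigma(b,a)$.

**Lemma 4.2.** *On $C$ we have $\|f\|\le8ch$ and $\|f'\|\le6c$. For every convex combination $x=\sum_a\omega_av_a$ and every leaf $b$,*

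$$\Big|\langle f(x),v_b\rangle-\sum_a\omega_a\sigma(a,b)\Big|\le8ch\theta.\tag{4.3}$$

**Proof:** Put $\mathbf m_w=(m_w,m_{w^-},m_{w^+})=\sum_a\omega_a\iota_w(a)$. Then $\|\mathbf m_w\|\le\sqrt2\,m_w$, and (4.1) gives

$$\|E_w^Tx-\mathbf m_w\|\le\theta/2,\qquad\|E_w^Tv_b-\iota_w(b)\|\le\theta/2.\tag{4.4}$$

Call $w\in W$ active if $\|E_w^Tx\|>\theta$. At the other nodes, both $g(E_w^Tx)$ and $g'(E_w^Tx)$ vanish. At an active node, (4.4) implies
$$\theta<\|E_w^Tx\|\le2\|\mathbf m_w\|\le3m_w.$$
The internal nodes have total mass $h$. So there are at most $3h/\theta$ active nodes, and

$$\sum_{w\in W}\|g(E_w^Tx)\|\le3ch.\tag{4.5}$$

Since $\|E_w\|\le\sqrt3$ and $\|x\|\le2\sqrt h$, this gives $\|f(x)\|\le8ch$.

The active matrices $E_w$ have at most $9h/\theta$ distinct columns, each occurring at most twice. The Gram matrix of these columns has norm at most $1+9h\kappa/\theta=17/8$. Hence
$$\sum_{w\text{ active}}\|E_w^Tz\|^2\le\tfrac{17}4\|z\|^2,\qquad\forall z\in\mathbb R^n.$$
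Differentiating (4.2) and applying the Cauchy–Schwarz inequality gives $\|f'(x)\|\le\theta+17c/4\le6c$.

To prove (4.3), expand
$$\langle f(x),v_b\rangle=\theta\langle x,v_b\rangle+\sum_{w\in W}\langle g(E_w^Tx),E_w^Tv_b\rangle.$$
The first term has absolute value at most $4h\theta$. By (4.4) and (4.5), replacing each $E_w^Tv_b$ by $\iota_w(b)$ changes the sum by at most $\frac32ch\theta$.

After this replacement at most $h$ terms remain, and each has $\|\iota_w(b)\|\le\sqrt2$. Lemma 4.1 and (4.4) give $\|g(E_w^Tx)-S\mathbf m_w\|\le\frac32c\theta$. So replacing $g(E_w^Tx)$ by $S\mathbf m_w$ changes the sum by at most $\frac{3\sqrt2}2ch\theta$.

The resulting sum is $\sum_a\omega_a\sigma(a,b)$, and the three errors total less than $8ch\theta$. ∎

For $1\le t<N$, let $Z_t=\{w^+:\ w\in W,\ w^-\preceq a_t\}$. This set is nonempty and has at most $h$ elements. None of them lies on a path to $a_1,\dots,a_t$.

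**Lemma 4.3.** *If $x=\sum_a\omega_av_a$ satisfies $\sum_{z\in Z_t}m_z\le\theta$, then $v_{a_{t+1}}$ is a $\xi$-response at $x$, and $V(x)\ge1/2$.*

**Proof:** Let $z^+$ be the deepest node of $Z_t$, with parent $z$. The path to $a_{t+1}$ agrees with the path to $a_t$ down to $z$, and then goes to $z^+$.

We claim that $\sigma(a,a_{t+1})=-1$ for every leaf $a$ whose path avoids $Z_t$. Such a path separates from the path to $a_{t+1}$ at a marked node $w\preceq z$. There are two cases.

- If $w^+\preceq a_{t+1}$, then $\iota_w(a_{t+1})=q_2$ and $\iota_w(a)\in\{q_0,q_1\}$.
- If $w^-\preceq a_{t+1}$, then $w\ne z$. Hence $w^-\preceq a_t$ and $w^+\in Z_t$. It follows that $\iota_w(a)=q_0$, while $\iota_w(a_{t+1})=q_1$.

In both cases the claim follows from the definition of $S$.

The remaining leaves have total weight at most $\theta$, so $\sum_a\omega_a\sigma(a,a_{t+1})\le-1+2\theta$. By (4.3),
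$$\langle f(x),v_{a_{t+1}}\rangle\le-1+2\theta+8ch\theta,\qquad\min_{y\in C}\langle f(x),y\rangle\ge-1-8ch\theta.$$
Averaging (4.3) over $b$ with weights $\omega_b$, and using the antisymmetry of $\sigma$, also gives $\langle f(x),x\rangle\ge-8ch\theta$.

Since $2\theta+16ch\theta\le\xi$, the point $v_{a_{t+1}}$ is a $\xi$-response, and $V(x)\ge1-\xi\ge1/2$. ∎

**Theorem 4.4.** *For every integer $h\ge2$ and every $0<\xi\le1/2$, there is a polytope $C\subset\mathbb R^n$ with*
$$D\le4\sqrt h,\qquad n=O\big(h^5\xi^{-2}(h+\ln\xi^{-1})\big),$$
*for which the following holds. Consider any deterministic or randomized algorithm that makes at most $2^h-2$ queries and outputs a point $\bar x\in C$. There are a $C^\infty$ mapping $f$ and a rule for giving $\xi$-responses such that:*

*(i) $f$ is strongly monotone with modulus $\xi/(18ch)$, and $\|f\|\le8ch$ and $\|f'\|\le6c$ on $C$;*

*(ii) $V(\bar x)\ge1/2$ with probability at least $1/2$.*

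**Proof:** Use the set and the random mapping constructed above. The bound on $n$ follows from $|\mathcal T|\le2Q^h$. Part (i) follows from (4.2) and Lemma 4.2.

For each point of $C$, fix the convex representation whose weight vector has least Euclidean norm. By adding dummy queries, we may suppose that the algorithm queries $x^1,\dots,x^{N-2}$ and outputs $x^{N-1}$.

Consider an auxiliary run in which query $t$ is always answered by $v_{a_{t+1}}$. In this run, $x^t$ is determined by $a_1,\dots,a_t$ and the algorithm's random seed. Given these data, each $w^+\in Z_t$ is uniform among the $Q-1$ children of $w$ other than $w^-$.

The expected mass of $Z_t$ in $x^t$ is therefore at most $h/(Q-1)$. By Markov's inequality and a union bound, the hypothesis of Lemma 4.3 holds at $x^t$ for all $t<N$ with probability at least
$$1-\frac{Nh}{(Q-1)\theta}\ge\frac12.$$

Define the actual rule to answer query $t$ by $v_{a_{t+1}}$ whenever this is a $\xi$-response, and by an exact response otherwise. On the event just described, Lemma 4.3 shows that the actual and auxiliary runs coincide and that $V(\bar x)\ge1/2$. Averaging over the markings gives one marking for which (ii) holds. ∎

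**Remark.** Take $\xi=h^{-r}$ for any fixed $r\ge1$. Then the dimension, the diameter and the condition number of $f$ are polynomial in $h$, whereas the number of queries is exponential in $h$.

These mappings are strongly monotone and Lipschitz on $C$. They are therefore co-coercive, and so weakly co-coercive in the sense of [2]. If their values are available, the basic projection algorithm [3] solves the same problems in polynomially many steps.

## 5. Conclusion

The normalization in Auslender's algorithm can be taken much further without losing polynomial query complexity. For a monotone mapping with a Hölder continuous Jacobian on a compact convex set, sufficiently accurate responses are enough. In particular, block directions are enough on product sets, and signs are enough on boxes. Neither co-coercivity nor the absence of zeros is needed, although we assume more smoothness than [2]. With a bounded Jacobian and inexact responses, even co-coercive problems can require exponentially many queries.

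We do not claim that the exponents in Theorem 3.3 are optimal. The lower bound uses a special polytope and adversarial errors, in a dimension that grows as the permitted error decreases. It leaves open whether exact signs on a box allow a polynomial bound for all Lipschitz monotone mappings.
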